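\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\def\OPT{\mathrm{OPT}}
\def\MMC{\mathrm{MMC}}
\def\AVG{\mathrm{AVG}}

\title[Grothendieck inequalities for the Monge ansatz]{Grothendieck inequalities for the Monge ansatz in multi-marginal optimal transport with uniform discrete marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
How much is lost by restricting multi-marginal optimal transport to plans of Monge form? We study this question for $N$ marginals, each uniform on $m$ points of $\R^d$, and measure a plan by its \emph{gain}, the cost that it saves over the independent coupling. For the quadratic cost, we prove that the worst-case ratio of the optimal gain to the best Monge gain is $\min\{m,\log N,\log 2d\}$, up to universal constant factors. Its supremum over $N$ and $d$ is exactly $m-1$. For an arbitrary pairwise cost, the ratio is $O(\log\chi)$, where $\chi$ is the chromatic number of the interaction graph. Finally, for the surplus $|x_1+\dots+x_N|^2$, some Monge plan always attains at least $43\%$ of the optimal value, and no fraction above $50\%$ can be guaranteed for all $N$, $m$ and $d$.
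\end{abstract}
\maketitle

\section{Introduction}
Let $\mu_1,\dots,\mu_N$ be probability measures on $\R^d$, and let $\Pi(\mu_1,\dots,\mu_N)$ be the set of their couplings, or \emph{plans}. The multi-marginal optimal transport problem with cost $c$, surveyed in \cite{Pass}, asks for
\[
\OPT=\min_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int c(x_1,\dots,x_N)\,d\gamma .
\]
Many costs of interest are \emph{pairwise}, meaning that $c=\sum_{i<j}c_{ij}(x_i,x_j)$. The pairs with $c_{ij}\neq0$ form the \emph{interaction graph}. The basic example is the quadratic cost
\begin{equation}\label{eq:quad}
c(x_1,\dots,x_N)=\sum_{i,j=1}^N|x_i-x_j|^2 .
\end{equation}
Minimizing it is equivalent to maximizing the \emph{surplus} $|\sum_ix_i|^2$. It is also equivalent to finding a Wasserstein barycenter \cite{AC}, that is, a minimizer of
\begin{equation}\label{eq:bar}
\mathcal F(\nu)=\sum_{i=1}^NW_2^2(\nu,\mu_i).
\end{equation}
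For absolutely continuous marginals, Gangbo and \'Swi\k{e}ch \cite{GS} showed that the optimal plan for \eqref{eq:quad} lies on a graph over $x_1$.

This paper concerns marginals in the set $E_m$ of $m$-empirical measures, $\mu_i=\frac1m\sum_{a=1}^m\delta_{x_i^a}$, with $N,m\geq2$. We identify a plan with a probability measure on the set $[m]^N$ of tuples of \emph{labels} that has uniform marginals. A \emph{Monge plan} is one of the form $\frac1m\sum_{r=1}^m\delta_{(\sigma_1(r),\dots,\sigma_N(r))}$, where the $\sigma_i$ are permutations of $[m]$. The \emph{Monge ansatz} restricts the minimization to these plans, and we write $\MMC$ for the resulting minimal Monge cost. Atoms may be repeated; by continuity, none of the worst-case constants below changes if they are required to be distinct.

The ansatz is exact when $N=2$, by the Birkhoff--von Neumann theorem. It can fail for physically natural costs when $N\geq3$ \cite{Fr}; see also \cite{FV}. Emami and Pass \cite{EP} found that it can fail even for the quadratic cost, with $N=m=3$ and $d=2$, although for this cost it is exact whenever $N=2$, $m=2$ or $d=1$. The errors in their experiments were small, and they proposed the problem of quantifying the error rigorously.

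To do so one must choose a scale. One choice is $\OPT$ itself: for \eqref{eq:quad}, gluing optimal two-marginal maps along a suitable marginal gives $\MMC\leq2\,\OPT$ (see \cite{vL}, and \cite{KM} for related bounds on assignment problems). But the ratio $\MMC/\OPT$ changes when the marginals are translated, or when functions of one variable are added to $c$, although neither operation changes the optimization problem. Moreover, a randomly chosen Monge plan may already be within a factor $2$ of the optimum. We therefore use the advantage over a random assignment, in the sense of \cite{HV}. Let $\AVG$ be the cost of the independent coupling, which is also the average cost of all Monge plans. The \emph{gain} of a plan is $G(\gamma)=\AVG-\int c\,d\gamma$, and we set
\[
G_K=\AVG-\OPT,\qquad G_M=\AVG-\MMC .
\]
Let $K(N,m,d)\geq1$ be the least constant $K$ such that $G_K\leq K\,G_M$ for the quadratic cost and all $\mu_1,\dots,\mu_N\in E_m$ on $\R^d$. Equivalently, it is the least constant in the error bound
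\[
\MMC-\OPT\leq\Big(1-\frac1K\Big)(\AVG-\OPT).
\]

Our main result is that, for universal constants $c_0,C_0>0$ and all $N,m\geq2$ and $d\geq1$,
\begin{equation}\label{eq:main}
c_0\min\{m,\log N,\log 2d\}\leq K(N,m,d)\leq C_0\min\{m,\log N,\log 2d\},
\end{equation}
and that $\sup_{N,d}K(N,m,d)=m-1$. Each of the three exact cases in \cite{EP} thus extends to a quantitative bound, and together these bounds determine the order of the worst case. In any fixed dimension the ansatz retains a fixed fraction of the optimal gain, however many marginals and atoms there are. When all three parameters grow, it can lose almost all of the gain.

Two of the upper bounds hold for every pairwise cost, attractive or repulsive, and $N$ can be replaced by the chromatic number of the interaction graph. In particular, the ansatz loses at most a universal factor when that graph is bipartite or planar. We also show that the best Monge plan always attains the fraction $(1-e^{-2})/2>0.43$ of the optimal surplus, and that the best universal fraction is at most $1/2$. This is an approximate substitute for the barycentric convexity of $E_m$, which was disproved in \cite{EP}.

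These statements parallel Grothendieck's inequality and its relatives, which compare unit vectors with signs where we compare plans with Monge plans. In that theory the loss is bounded for bipartite forms \cite{Kr} and for positive semidefinite forms \cite{Ri}. It is of order $\log N$ in general \cite{NRT,CW,AMMN}, and $O(\log\chi)$ on graphs of chromatic number $\chi$ \cite{AMMN}. We borrow several ideas from this literature: truncating a linear rounding \cite{NRT,CW}, projecting onto the linear part \cite{Ri}, passing through the cut norm \cite{AN}, and, in the examples, penalizing the nonlinear part and replicating variables \cite{ABHKS}. Resolving conflicts between independent samples, as in Section \ref{sec:surplus}, is standard in allocation problems \cite{FeV}. The comparison itself is a different one: for $m=2$, which is the case of signs, there is no loss at all. Here the obstruction is that the $m$ tuples of a Monge plan must use every atom exactly once.

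\section{Examples with a large Monge error for the quadratic cost}
Both of our lower bounds on $K$ come from the following construction.

\begin{example}\label{ex}
Fix integers $k,R\geq1$ and $2\leq\ell\leq m$, and a number $\Lambda>0$. Put $n=k\ell$. Let $\cP$ be a finite list of partitions of $[n]$ into $\ell$ cells of size $k$, and let $\cA$ be the set of pairs $(P,S)$ with $P\in\cP$ and $S$ a cell of $P$. On $H=\{b\in\R^n:\sum_zb_z=0\}$ define
\[
T:H\to\R^{\cA},\qquad (Tb)(P,S)=\sum_{z\in S}b_z ,
\]
and assume that $T$ is injective. Every $f\in\R^\cA$ can be written uniquely as $f=Tb+h$ with $h\perp TH$. Define the quadratic form
\[
Q(f)=|b|^2-\Lambda|h|^2 .
\]

We take $N_0=R|\cP|$ marginals, $R$ of them for each partition. If marginal $i$ belongs to $P$, we identify $\ell$ of its labels with the cells of $P$ and call the other $m-\ell$ labels \emph{idle}. Set $u_i^a=0$ if $a$ is idle, and
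\[
u_i^S=\frac1R\Big(e_{(P,S)}-\frac1\ell\sum_{S'\in P}e_{(P,S')}\Big)\in\R^\cA\qquad(S\in P).
\]
For $a\in[m]^{N_0}$ put $f(a)=\sum_iu_i^{a_i}$. Let $V_K$ and $V_M$ be the maxima of $\int Q(f(a))\,d\gamma$ over all plans and over Monge plans, and let $V_I$ be its value at the independent coupling.

This is an instance of the quadratic problem. Consider the symmetric matrix $\big(Q(u_i^a,u_j^{a'})\big)$, indexed by the non-idle labels of all the marginals. After adding a large multiple $t$ of the identity, it is the Gram matrix of points $x_i^a\in\R^{d_0}$, where $d_0=\ell N_0$. Put the idle atoms at the origin. Then
\[
\Big|\sum_ix_i^{a_i}\Big|^2=Q(f(a))+t\,\#\{i:a_i\text{ is not idle}\},
\]
so \eqref{eq:quad} equals $-2Q(f(a))$ plus functions of one variable. Adding further marginals equal to $\delta_0$ does not change any gain. Hence, for $N\geq N_0$ and $d\geq d_0$,
\begin{equation}\label{eq:test}
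V_K-V_M\leq\big(K(N,m,d)-1\big)(V_M-V_I).
\end{equation}

Define a plan as follows. With probability $\ell/m$, choose $z\in[n]$ uniformly and give each marginal the cell that contains $z$. Otherwise give each marginal a uniform idle label. In the first case $f(a)=T(e_z-\frac1n\mathbf 1)$, and in the second $f(a)=0$. This proves the first of the inequalities
\begin{equation}\label{eq:KI}
V_K\geq\frac\ell m\Big(1-\frac1n\Big),\qquad V_I\geq-\frac{\Lambda\ell|\cP|}{Rm}.
\end{equation}
For the second, note that the vectors $u_i^{a_i}$ have mean zero, so $V_I=\sum_i\E\,Q(u_i^{a_i})$, and that $Q(u_i^S)\geq-\Lambda R^{-2}$.

Finally, a Monge plan has value $\frac1m\sum_{r=1}^mQ(f_r)$, where $f_r=\sum_iu_i^{\sigma_i(r)}$. Each label of each marginal is used exactly once, so in every coordinate
\begin{equation}\label{eq:rows}
\sum_rf_r=0,\qquad f_r\geq-\frac1\ell,\qquad\sum_r|f_r|\leq2 .
\end{equation}
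\end{example}

To obtain logarithmic growth we need a short list of partitions that detects every vector of $H$.

\begin{lemma}\label{lem:list}
Let $\ell=2k$ and $n=2k^2$. There is a list $\cP$ of $n^215^k$ partitions such that $|b|^2\leq12\|Tb\|_\infty^2$ for all $b\in H$.
\end{lemma}
\begin{proof}
Given an ordering of $[n]$, call a $k$-element set \emph{good} if, for each $l=1,\dots,k$, it contains exactly one element whose rank lies in $((l-1)^2,l^2]$. There are at least $k!\geq(k/e)^k$ good sets, and $\binom nk\leq(2ek)^k$. A uniformly random $k$-element set is therefore good with probability at least $15^{-k}$. Draw $n^215^k$ such sets independently. Since $n!\,e^{-n^2}<1$, with positive probability every ordering has a good set among them. Fix such a list of sets, and complete each of them to a partition.

Let $b\in H$, with entries $b_{(1)}\geq\dots\geq b_{(n)}$. Put $t=b_{(k^2)}$ and $\beta_l=b_{(l^2)}-t$, so that $\beta_1\geq\dots\geq\beta_k=0$. If $S$ is good for this ordering, then $\sum_{z\in S}(b_z-t)\geq\sum_l\beta_l$. Moreover,
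\[
|(b-t\mathbf 1)^+|^2\leq\sum_l(2l+1)\beta_l^2\leq3\sum_l(2l-1)\beta_l^2\leq3\Big(\sum_l\beta_l\Big)^2 .
\]
Thus $\sum_{z\in S}(b_z-t)\geq|(b-t\mathbf 1)^+|/\sqrt3$. In the same way, a good set $S'$ for the reverse ordering satisfies $\sum_{z\in S'}(t-b_z)\geq|(b-t\mathbf 1)^-|/\sqrt3$. Adding the two inequalities gives
\[
2\|Tb\|_\infty\geq|b-t\mathbf 1|/\sqrt3\geq|b|/\sqrt3 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that $K(N,m,d)\geq c_0\min\{m,\log N,\log2d\}$ for all $N,m\geq2$ and $d\geq1$.
\end{theorem}
\begin{proof}
Let $2k\leq m$. Use Example \ref{ex} with the list from Lemma \ref{lem:list}, $\Lambda=24$ and $R=\ell|\cP|$. Then $N_0\leq d_0\leq e^{C_1k}$ for a universal constant $C_1$, and \eqref{eq:KI} gives $V_K\geq(2k-1)/m$ and $V_I\geq-24/m$.

For $f=Tb+h$, the lemma gives $|b|^2\leq24\|f\|_\infty^2+24|h|^2$, that is, $Q(f)\leq24\|f\|_\infty^2$. Let $f_1,\dots,f_m$ come from a Monge plan, and let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs. By \eqref{eq:rows}, $\|\sum_r\varepsilon_rf_r\|_\infty\leq2$, and so
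\[
\sum_rQ(f_r)=\E\,Q\Big(\sum_r\varepsilon_rf_r\Big)\leq96 .
\]
Hence $V_M\leq96/m$. Now \eqref{eq:test} gives $2k-97\leq120(K(N,m,d)-1)$, so $K(N,m,d)\geq k/60$ whenever $2k\leq m$ and $e^{C_1k}\leq\min\{N,d\}$. Take the largest such $k$. If there is none, the minimum in the statement is bounded by a universal constant, and it suffices that $K\geq1$.
\end{proof}

When $N$ and $d$ are unrestricted, the construction yields the exact constant.

\begin{theorem}\label{thm:exact}
For every $m\geq2$, we have $\sup_{N,d}K(N,m,d)\geq m-1$.
\end{theorem}
\begin{proof}
Use Example \ref{ex} with $\ell=m$, and let $\cP$ consist of all partitions of $[n]$ into $m$ cells of size $k$. The map $T$ is injective.

Suppose first that $f_1,\dots,f_m$ satisfy \eqref{eq:rows} and have the form $f_r=Tb_r$. Let $t_r$ be the $k$-th smallest entry of $b_r$, put $w_r=b_r-t_r\mathbf 1$, and let $W_r^\pm=\sum_zw_r(z)^\pm$. Since $b_r\in H$, we have $nt_r=W_r^--W_r^+$. The sum of the $k$ smallest entries of $b_r$ is $kt_r-W_r^-$, and by \eqref{eq:rows} it is at least $-1/m$. Therefore
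\begin{equation}\label{eq:l1}
W_r^++(m-1)W_r^-\leq1 .
\end{equation}
In particular $|t_r|\leq1/n$, and the entries of $w_r$ lie in $[-\frac1{m-1},1]$.

Put $p_z^\pm=\sum_rw_r(z)^\pm$ and $p_z=\min\{p_z^+,p_z^-\}$. As $\sum_rb_r=0$, we have $p_z^\pm\leq p_z+m/n$. Summing \eqref{eq:l1} over $r$ gives $\sum_zp_z\leq1$ and $\sum_z(p_z^++p_z^-)\leq m$. Also,
\[
\sum_rw_r(z)^2\leq\min\{1,p_z^+\}\,p_z^++\min\Big\{\frac1{m-1},p_z^-\Big\}\,p_z^-\leq\frac m{m-1}\,p_z+\frac mn(p_z^++p_z^-).
\]
It follows that
\[
\frac1m\sum_rQ(f_r)=\frac1m\sum_r|b_r|^2\leq\frac1m\sum_r|w_r|^2\leq\frac1{m-1}+\frac mn .
\]

The set defined by \eqref{eq:rows} is compact and does not depend on $R$ or $\Lambda$. As $\Lambda\to\infty$, the maximum of $\sum_rQ(f_r)$ over this set decreases to its maximum over the part where every $f_r$ lies in $TH$. Given $\eta>0$, we can thus choose first $k$, then $\Lambda$, and then $R$ so large that
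\[
V_K\geq1-\eta,\qquad V_M\leq\frac1{m-1}+\eta,\qquad V_I\geq-\eta .
\]
Insert these bounds in \eqref{eq:test} and let $\eta\to0$.
\end{proof}

\section{Existence of Monge plans with a guaranteed gain for pairwise costs}
We turn to the matching upper bounds.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0$ with the following property. Let $\mu_1,\dots,\mu_N\in E_m$, and let $c$ be a real-valued pairwise cost whose interaction graph can be properly colored with $\chi\geq2$ colors. Then
\[
G_K\leq\min\{m-1,\,C_0\log\chi\}\,G_M .
\]
If $c$ is the quadratic cost on $\R^d$, then also $G_K\leq C_0\log(2d)\,G_M$.
\end{theorem}

We first fix some notation. Up to functions of one variable, $c_{ij}(x_i^a,x_j^{a'})$ equals $-s_{ij}(a,a')$, where the $m\times m$ matrix $s_{ij}$ has zero row and column sums. Put $s_{ji}=s_{ij}^{T}$ and $s_{ii}=0$. To a tuple $a\in[m]^N$ we associate the symmetric $N\times N$ matrix $s(a)=(s_{ij}(a_i,a_j))_{i,j}$. For any symmetric matrix $M$ with zero diagonal, define
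\[
\tau(M)=\sum_{i<j}M_{ij},\qquad g(M)=\max_{I\subseteq[N]}\sum_{i<j,\ i,j\in I}M_{ij},\qquad\|M\|=\sup\sum_{i,j}M_{ij}\langle u_i,v_j\rangle ,
\]
where the supremum is over vectors $u_i,v_j$ in the unit ball of a Hilbert space. Then $g\geq\max\{\tau,0\}$, and
\[
G(\gamma)=\int\tau(s(a))\,d\gamma .
\]

Let $F_1,\dots,F_N$ be doubly stochastic $m\times m$ matrices. By the Birkhoff--von Neumann theorem, there are independent random permutations with $\mathbb P(\sigma_i(r)=a)=F_i(r,a)$. Taking the expected gain of the resulting Monge plan, we obtain
\begin{equation}\label{eq:round}
G_M\geq\frac1m\sum_{i<j}\operatorname{tr}\big(F_is_{ij}F_j^T\big).
\end{equation}

The proof uses three lemmas. The first rounds an optimal plan, with an exponentially small error measured by
\[
B=\max\Big\{\int\|s(a)\|\,d\gamma:\ \gamma\text{ is a plan with }G(\gamma)\geq0\Big\}.
\]
The other two show that $B$ exceeds $G_K$ by at most a polynomial factor in $\chi$ or $d$.

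\begin{lemma}\label{lem:round}
For every integer $q\geq1$, we have $G_K\leq50q\,G_M+5\cdot2^{-q/2}B$.
\end{lemma}
\begin{proof}
Draw independent tuples $A^1,\dots,A^{qm}$ from an optimal plan. Divide the indices into $m$ groups of size $q$, and write $r(\omega)$ for the group of $\omega$. Let $\xi_i^\omega=1$ if the label $A_i^\omega$ occurs at most $3q+1$ times among $A_i^1,\dots,A_i^{qm}$, and let $\xi_i^\omega=0$ otherwise. Define
\[
Z_i(r,a)=\sum_{\omega:\,r(\omega)=r}\xi_i^\omega\,\mathbf 1_{\{A_i^\omega=a\}},\qquad F_i=U+\frac1{5q}JZ_iJ,
\]
where $U$ is the matrix with all entries equal to $1/m$, and $J=\mathrm{Id}-U$. The matrix $Z_i$ is nonnegative, with row sums at most $q$ and column sums at most $3q+1$. So the entries of $JZ_iJ$ are at least $-5q/m$, and $F_i$ is doubly stochastic.

Since $Us_{ij}=s_{ij}U=0$,
\[
\operatorname{tr}\big(F_is_{ij}F_j^T\big)=\frac1{25q^2}\sum_{\omega,\omega'}J\big(r(\omega),r(\omega')\big)\,\xi_i^\omega\xi_j^{\omega'}s_{ij}(A_i^\omega,A_j^{\omega'}).
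\]
The coefficients $J(r(\omega),r(\omega'))$ sum to $q(m-1)$ over $\omega=\omega'$, and to $-q(m-1)$ over $\omega\neq\omega'$. The definition of the $\xi_i^\omega$ is symmetric in the samples. Taking expectations in \eqref{eq:round} therefore gives $G_M\geq\frac{m-1}{25qm}(D_1-D_2)$, where
\[
D_1=\E\sum_{i<j}\xi_i^1\xi_j^1s_{ij}(A_i^1,A_j^1),\qquad D_2=\E\sum_{i<j}\xi_i^1\xi_j^2s_{ij}(A_i^1,A_j^2).
\]
Hence $D_1-D_2\leq50q\,G_M$.

Condition on $A^1$ and $A^2$, and let $\omega\in\{1,2\}$. If $\xi_i^\omega=0$, then a prescribed label occurs at least $3q$ times in coordinate $i$ of the other samples. By the exponential Markov inequality, this has conditional probability at most $2^{-3q}(1+1/m)^{qm}\leq2^{-q}$. So $1-\xi_i^\omega$ has norm at most $2^{-q/2}$ in the conditional $L^2$ space. Using the identity
\begin{equation}\label{eq:split}
1-\xi\xi'=(1-\xi)\cdot1+\xi\cdot(1-\xi')
\end{equation}
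and the definition of $\|\cdot\|$ in that Hilbert space, we get
\[
|G_K-D_1|\leq2^{-q/2}\,\E\|s(A^1)\|\leq2^{-q/2}B .
\]

To estimate $D_2$, let $I$ be an independent, uniformly random subset of $[N]$. Let $A'$ agree with $A^1$ on $I$ and with $A^2$ off $I$. The law of $A'$ is a plan with gain $G_K/2\geq0$, so $\E\|s(A')\|\leq B$. By the symmetry between the two samples, and since $\E\,s_{ij}(A_i^1,A_j^2)=0$,
\[
D_2=-2\,\E\sum_{i\in I,\ j\notin I}(1-\xi_i^1\xi_j^2)\,s_{ij}(A_i',A_j').
\]
Condition on $I$, $A^1$ and $A^2$, and apply \eqref{eq:split} again, taking $u_i=0$ for $i\notin I$ and $v_j=0$ for $j\in I$. This gives $|D_2|\leq4\cdot2^{-q/2}B$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:B}
Suppose that $\kappa\geq1$ and that every matrix $M=s(a)$, $a\in[m]^N$, satisfies
\begin{equation}\label{eq:kappa}
\|M\|\leq\kappa\,\big(2g(M)-\tau(M)\big).
\end{equation}
Then $B\leq64\kappa^2G_K$.
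\end{lemma}
\begin{proof}
Let $\gamma$ attain $B$. Since $G(\gamma)\geq0$, \eqref{eq:kappa} gives $\int g(s(a))\,d\gamma\geq B/(2\kappa)$. Draw $a$ from $\gamma$, keep its coordinates in a set $I$ attaining $g(s(a))$, and replace the others by independent uniform labels. Call the resulting law $\gamma'$. A pair with a replaced coordinate contributes zero on average, so
\[
\int\tau(s(a))\,d\gamma'\geq\frac B{2\kappa}.
\]

The marginals $\nu_i$ of $\gamma'$ need not be uniform, but they have densities $0\leq w_i\leq2$ with respect to the uniform measure $\lambda$ on $[m]$. For $0<p\leq1/2$, the measure
\[
\gamma''=p\gamma'+(1-p)\bigotimes_{i=1}^N\frac{\lambda-p\nu_i}{1-p}
\]
is therefore a plan. Since the $s_{ij}$ have zero row and column sums, the second term contributes
\[
\frac{p^2}{1-p}\int\sum_{i<j}w_i(a_i)w_j(a_j)s_{ij}(a_i,a_j)\,d\lambda^{\otimes N}\geq-\frac{2p^2}{1-p}\int\|s(a)\|\,d\lambda^{\otimes N}
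\]
to its gain. The independent coupling has gain zero, so the last integral is at most $B$. Thus $G_K\geq pB/(2\kappa)-4p^2B$, and we take $p=1/(16\kappa)$.
\end{proof}

The next lemma uses Grothendieck's inequality, with a constant below $2$ \cite{Kr}. It states that, for any real matrix $(M_{ij})$ and any vectors $u_i,v_j$ in the unit ball of a Hilbert space,
\[
\sum_{i,j}M_{ij}\langle u_i,v_j\rangle\leq2\max_{\varepsilon_i,\varepsilon_j'\in\{\pm1\}}\sum_{i,j}M_{ij}\varepsilon_i\varepsilon_j' .
\]

\begin{lemma}\label{lem:kappa}
Let $M$ be a symmetric matrix with zero diagonal.
\begin{enumerate}
\item If the graph of its nonzero entries is $\chi$-colorable, then \eqref{eq:kappa} holds with $\kappa=16\chi^2$.
\item If $M_{ij}=\langle y_i,y_j\rangle$ for $i\neq j$, where $y_1,\dots,y_N\in\R^d$, then \eqref{eq:kappa} holds with $\kappa=112d^4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $g=g(M)$ and $\tau=\tau(M)$, and recall that $g\geq0$ and $g-\tau\geq0$.

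(1) Let $X$ and $Y$ be distinct color classes. For $I\subseteq X$ and $I'\subseteq Y$, write $M(I,I')=\sum_{i\in I,j\in I'}M_{ij}$. Then $M(I,I')\leq g\leq2g-M(X,Y)$, and
\[
-M(I,I')=M(X\setminus I,Y)+M(I,Y\setminus I')-M(X,Y)\leq2g-M(X,Y).
\]
The bilinear form of the block $X\times Y$ is thus at most $4(2g-M(X,Y))$ on signs. By Grothendieck's inequality, it is at most $8(2g-M(X,Y))$ on vectors in the unit ball. Summing over ordered pairs of classes gives
\[
\|M\|\leq16\big(\chi(\chi-1)g-\tau\big)\leq16\chi^2(2g-\tau).
\]

(2) Discard the zero vectors, and sort the others into $2d$ classes according to the position and sign of a coordinate of largest absolute value. Each class has a unit vector $e$ such that $\langle y_i,e\rangle\geq|y_i|/\sqrt d$ for all its members. Call the $2d$ longest vectors of each class \emph{heavy} (all of them, if there are fewer), and call the rest \emph{light}.

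Consider a class that contains light vectors, and let $\rho$ be the length of its shortest heavy vector. Within this class put $t_i=\min\{1,\rho/|y_i|\}$ and $L=\sum_it_i|y_i|$. Then $L\geq2d\rho$, so $\sum_it_i^2|y_i|^2\leq\rho L\leq L^2/(2d)$. Form a random set by including each $i$ independently with probability $t_i$. The definition of $g$ yields
\[
2g\geq\Big|\sum_it_iy_i\Big|^2-\sum_it_i^2|y_i|^2\geq\frac{L^2}d-\frac{L^2}{2d}=\frac{L^2}{2d}.
\]
Light vectors have $t_i=1$. Summing over the classes, we obtain
\[
\sum_{\text{light}}|y_i|\leq2d\sqrt{4dg},\qquad\sum_{\text{light}}|y_i|^2\leq4dg .
\]

We now bound $\sum_{i<j}M_{ij}^+$. Pairs of light vectors contribute at most $8d^3g$. There are at most $4d^2$ heavy vectors, and each pair of them contributes at most $g$, for a total of at most $8d^4g$. Finally, fix a heavy vector $y_h$, and consider the set consisting of $h$ and all light $j$ with $M_{hj}>0$. It shows that
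\[
g\geq\sum_{j\text{ light}}M_{hj}^+-\frac12\sum_{j\text{ light}}|y_j|^2 .
\]
So the mixed pairs contribute at most $4d^2(1+2d)g\leq12d^3g$. Altogether $\sum_{i<j}M_{ij}^+\leq28d^4g$, and
\[
\|M\|\leq2\sum_{i<j}|M_{ij}|=4\sum_{i<j}M_{ij}^+-2\tau\leq112d^4g-2\tau\leq112d^4(2g-\tau).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Draw one tuple $A$ from an optimal plan. Let the first row of $F_i$ be $\delta_{A_i}$, and let every other row be uniform on $[m]\setminus\{A_i\}$. Up to a constant vector, which $s_{ij}$ annihilates, each of these other rows equals $-\delta_{A_i}/(m-1)$. So \eqref{eq:round} gives
\[
G_M\geq\frac1m\Big(1+\frac{m-1}{(m-1)^2}\Big)G_K=\frac{G_K}{m-1}.
\]

Next, suppose that \eqref{eq:kappa} holds for every $s(a)$. Take $q=\lceil2\log_2(640\kappa^2)\rceil$. Lemmas \ref{lem:round} and \ref{lem:B} give $G_K\leq50q\,G_M+G_K/2$, and hence $G_K\leq100q\,G_M$. By Lemma \ref{lem:kappa}(1), we may take $\kappa=16\chi^2$. For the quadratic cost,
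\[
s_{ij}(a,a')=4\langle x_i^a-\bar x_i,\,x_j^{a'}-\bar x_j\rangle ,
\]
where $\bar x_i$ is the mean of $\mu_i$. By Lemma \ref{lem:kappa}(2), we may then also take $\kappa=112d^4$.
\end{proof}

\begin{corollary}
The bounds \eqref{eq:main} hold for all $N,m\geq2$ and $d\geq1$, and $\sup_{N,d}K(N,m,d)=m-1$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:lower} and \ref{thm:exact} with Theorem \ref{thm:upper} for $\chi=N$.
\end{proof}

Theorem \ref{thm:upper} also has a form that makes no reference to a cost.

\begin{corollary}
Let $\gamma$ be a plan on $[m]^N$, with two-coordinate marginals $\gamma_{ij}$, and let $\lambda$ be the uniform measure on $[m]$. Put $\theta=1/\min\{m-1,C_0\log N\}$. Then some convex combination of Monge plans has two-coordinate marginals $\theta\gamma_{ij}+(1-\theta)\lambda\otimes\lambda$ for all $i<j$.
\end{corollary}
\begin{proof}
Otherwise a separating hyperplane would provide a pairwise cost with $\theta G(\gamma)>G_M$.
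\end{proof}

\section{A universal bound for the quadratic surplus and for Wasserstein barycenters}\label{sec:surplus}
Let $S_K$ and $S_M$ denote the maxima of $\int|\sum_ix_i|^2\,d\gamma$ over all plans and over Monge plans. Unlike the gain, the surplus includes the diagonal terms $|x_i|^2$, and this removes the logarithm.

\begin{theorem}\label{thm:surplus}
Let $\alpha=(1-e^{-2})/2=0.432\ldots$. For all $N$, $m$, $d$ and all $\mu_1,\dots,\mu_N\in E_m$, we have $S_M\geq\alpha S_K$. This statement is false if $\alpha$ is replaced by any constant larger than $1/2$.
\end{theorem}
\begin{proof}
Centering the marginals subtracts $|\sum_i\bar x_i|^2$ from both $S_M$ and $S_K$, so it suffices to prove the inequality for centered marginals. Draw independent tuples $A^1,\dots,A^m$ from an optimal plan. For each $i$, set $\sigma_i(r)=A_i^r$ whenever this label does not occur among $A_i^1,\dots,A_i^{r-1}$. Complete $\sigma_i$ to a permutation uniformly at random.

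The probability $p_{rt}=\mathbb P(\sigma_i(r)=A_i^t)$ does not depend on $i$. It satisfies $\sum_rp_{rt}=1$ and $p_{tt}=(1-1/m)^{t-1}$. The rule is symmetric in the labels. Given $A^t$, the label $\sigma_i(r)$ therefore equals $A_i^t$ with probability $p_{rt}$, and is otherwise uniform on the remaining labels. For $Y_r=\sum_ix_i^{\sigma_i(r)}$ we obtain
\[
\E[Y_r\mid A^t]=\theta_{rt}\sum_ix_i^{A_i^t},\qquad\theta_{rt}=\frac{mp_{rt}-1}{m-1}.
\]
Centered functions of different $A^t$ are orthogonal, so Bessel's inequality gives $\E|Y_r|^2\geq S_K\sum_t\theta_{rt}^2$. Since $\sum_r\theta_{rt}=0$, we also have $\sum_r\theta_{rt}^2\geq\frac m{m-1}\theta_{tt}^2$. With $y=(1-1/m)^m$, it follows that
\[
S_M\geq\frac{S_K}{m-1}\sum_{t=1}^m\theta_{tt}^2=\frac{S_K}{(m-1)^3}\Big[\frac{m^4(1-y^2)}{2m-1}-2m^2(1-y)+m\Big].
\]
For $m=2$ the right side is $S_K$. For $m\geq3$ we have $8/27\leq y\leq1/e$, so the bracket is at least $\alpha(m^3+m^2/2)-\frac{38}{27}m^2+m$. This exceeds $\alpha(m-1)^3$ by at least $0.1m^2-0.3m+0.4>0$, which proves the inequality.

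For the second statement, fix $k\geq2$ and $\delta>0$, and put $n=km$. Take one marginal for each partition of $[n]$ into $m$ cells of size $k$. Its atoms are the vectors $\mathbf 1_S-\frac1m\mathbf 1\in\R^n$, where $S$ runs over the cells. Choosing in every marginal the cell that contains a common uniform point $z\in[n]$ defines a plan. The $z$-th coordinate of the sum alone shows that
\[
S_K\geq N^2(1-1/m)^2 .
\]

A Monge plan orders the cells of each partition as $S_1,\dots,S_m$. For a uniformly random partition, put $\pi_{rz}=\mathbb P(z\in S_r)$, so that $\sum_z\pi_{rz}=k$. The surplus of the plan is
\[
\frac{N^2}m\sum_{r,z}\Big(\pi_{rz}-\frac1m\Big)^2\leq\frac{N^2}m\sum_{r,z}\pi_{rz}^2 .
\]
The entries $\pi_{rz}\leq\delta$ contribute at most $\delta km$ to the last sum. List the other entries as $\pi_{(1)}\geq\pi_{(2)}\geq\cdots$. There are at most $k/\delta$ of them for each $r$.

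Consider the first $L$ of these entries. Let $Z_r$ be the set of $z$ such that $(r,z)$ is among them, and let $Z=\bigcup_rZ_r$. The number $|S_r\cap Z_r|$ is at most $\mathbf 1_{\{S_r\cap Z\neq\emptyset\}}$ plus the number of pairs in $Z_r$ that share a cell. A given pair shares a cell with probability at most $1/m$. Further, the $l$-th element of $Z$ shares its cell with no earlier element with probability at most
\[
\psi_l=\Big(1-\frac{l-1}{n-1}\Big)_+^{k-1},
\]
so the expected number of cells that meet $Z$ is at most $\sum_{l\leq L}\psi_l$. Summing over $r$ and taking expectations, we find
\[
\sum_{l\leq L}\pi_{(l)}\leq\sum_{l\leq L}\psi_l+(k/\delta)^2 .
\]
Summation by parts gives $\sum_l\pi_{(l)}^2\leq\sum_l\pi_{(l)}\psi_l+(k/\delta)^2$. Consequently,
\[
\sum_l\pi_{(l)}^2\leq\sum_l\psi_l^2+2(k/\delta)^2\leq1+\frac{km}{2k-1}+2(k/\delta)^2 .
\]
For these marginals we conclude that
\[
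\limsup_{m\to\infty}\frac{S_M}{S_K}\leq\frac k{2k-1}+\delta k .
\]
Let $\delta\to0$ and then $k\to\infty$.
\end{proof}

\begin{corollary}
Let $\mu_1,\dots,\mu_N\in E_m$, and let $\mathcal F_0$ be the minimum of the barycenter functional \eqref{eq:bar} over Dirac masses. There is $\nu\in E_m$ such that
\[
\mathcal F_0-\mathcal F(\nu)\geq\alpha\,(\mathcal F_0-\min\mathcal F).
\]
No constant larger than $1/2$ has this property for all $N$, $m$ and $d$.
\end{corollary}
\begin{proof}
For any plan $\gamma$, the law $\nu$ of $\frac1N\sum_ix_i$ satisfies
\[
\mathcal F(\nu)\leq\sum_i\int|x|^2\,d\mu_i-\frac1N\int\Big|\sum_ix_i\Big|^2\,d\gamma ,
\]
and $\nu\in E_m$ if $\gamma$ is Monge. Conversely, given $\nu$, gluing optimal couplings of $\nu$ with the $\mu_i$ produces a plan for which the reverse inequality holds \cite{AC}. If $\nu\in E_m$, this plan can be chosen Monge by the Birkhoff--von Neumann theorem. Hence $\mathcal F_0-\min\mathcal F=S_K/N$ and $\mathcal F_0-\min_{E_m}\mathcal F=S_M/N$, where $S_K$ and $S_M$ are computed for the centered marginals. The examples in Theorem \ref{thm:surplus} are centered, so both assertions follow from that theorem.
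\end{proof}

\section{Discussion}
We close with three remarks on the scope of these results.
\begin{enumerate}
\item The upper bounds are constructive, given samples from an optimal plan. The random Monge plans above achieve the stated guarantees in expectation. They use one sample for the factor $m-1$, $O(m\log\chi)$ or $O(m\log2d)$ samples for the logarithmic factors, and $m$ samples in Theorem \ref{thm:surplus}.
\item Our bounds describe the worst case, and we have not optimized $c_0$ or $C_0$. They are compatible with the small errors observed in \cite{EP}. Indeed, by \eqref{eq:main}, losing a large factor $t$ in the gain requires both the dimension and the number of marginals to be exponentially large in $t$.
\item We have not determined the best constant in Theorem \ref{thm:surplus}, which lies between $0.432\ldots$ and $1/2$, or the value of $K(3,3,2)$, which lies in $(1,2]$. Nor do our results determine the worst value of the unnormalized ratio $\MMC/\OPT$.
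\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AC} M. Agueh and G. Carlier, \emph{Barycenters in the Wasserstein space}, SIAM J. Math. Anal. \textbf{43} (2011), 904--924.
\bibitem{AMMN} N. Alon, K. Makarychev, Y. Makarychev and A. Naor, \emph{Quadratic forms on graphs}, Invent. Math. \textbf{163} (2006), 499--522.
\bibitem{AN} N. Alon and A. Naor, \emph{Approximating the cut-norm via Grothendieck's inequality}, SIAM J. Comput. \textbf{35} (2006), 787--803.
\bibitem{ABHKS} S. Arora, E. Berger, E. Hazan, G. Kindler and M. Safra, \emph{On non-approximability for quadratic programs}, Proc. 46th IEEE FOCS, 2005.
\bibitem{CW} M. Charikar and A. Wirth, \emph{Maximizing quadratic programs: extending Grothendieck's inequality}, Proc. 45th IEEE FOCS, 2004.
\bibitem{EP} P. Emami and B. Pass, \emph{On the existence of Monge solutions to multi-marginal optimal transport with quadratic cost and uniform discrete marginals}, arXiv:2401.12417 (2024).
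\bibitem{FeV} U. Feige and J. Vondr\'ak, \emph{Approximation algorithms for allocation problems: improving the factor of $1-1/e$}, Proc. 47th IEEE FOCS, 2006.
\bibitem{Fr} G. Friesecke, \emph{A simple counterexample to the Monge ansatz in multimarginal optimal transport, convex geometry of the set of Kantorovich plans, and the Frenkel--Kontorova model}, SIAM J. Math. Anal. \textbf{51} (2019), 4332--4355.
\bibitem{FV} G. Friesecke and D. V\"ogler, \emph{Breaking the curse of dimension in multi-marginal Kantorovich optimal transport on finite state spaces}, SIAM J. Math. Anal. \textbf{50} (2018), 3996--4019.
\bibitem{GS} W. Gangbo and A. \'Swi\k{e}ch, \emph{Optimal maps for the multidimensional Monge--Kantorovich problem}, Comm. Pure Appl. Math. \textbf{51} (1998), 23--45.
\bibitem{HV} J. H{\aa}stad and S. Venkatesh, \emph{On the advantage over a random assignment}, Random Structures Algorithms \textbf{25} (2004), 117--149.
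\bibitem{Kr} J.-L. Krivine, \emph{Constantes de Grothendieck et fonctions de type positif sur les sph\`eres}, Adv. Math. \textbf{31} (1979), 16--30.
\bibitem{KM} Y. Kuroki and T. Matsui, \emph{Approximation algorithm for multidimensional assignment problem minimizing the sum of squared errors}, Tech. Report METR 2007-03, University of Tokyo, 2007.
\bibitem{vL} J. von Lindheim, \emph{Approximative algorithms for multi-marginal optimal transport and free-support Wasserstein barycenters}, arXiv:2202.00954 (2022).
\bibitem{NRT} A. Nemirovski, C. Roos and T. Terlaky, \emph{On maximization of quadratic form over intersection of ellipsoids with common center}, Math. Program. \textbf{86} (1999), 463--473.
\bibitem{Pass} B. Pass, \emph{Multi-marginal optimal transport: theory and applications}, ESAIM Math. Model. Numer. Anal. \textbf{49} (2015), 1771--1790.
\bibitem{Ri} R. E. Rietz, \emph{A proof of the Grothendieck inequality}, Israel J. Math. \textbf{19} (1974), 271--276.
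\end{thebibliography}
\end{document}
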